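# Self-Tuned Denoising in Fixed and Learned Bases: Fast Rates, Their Failure, and the Exact Worst-Case Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized self-Wiener (GSW) filtering leaves its threshold and its orthonormal basis to the user. We ask how well such choices can be made from the one noisy vector being denoised. The signal is a deterministic vector in $\mathbb C^N$, and the noise is circular white Gaussian with known variance $\sigma^2$. Let $R^*$ be the mean-square error (MSE) of the best of $M$ candidate denoisers.

If each candidate applies arbitrary data-dependent real gains in a fixed basis, an explicit randomized procedure attains MSE $R^*+O(\sigma\sqrt{R^*+\sigma^2}\log^{3/2}(MN))$. This covers the GSW threshold. Our main result is that no guarantee of this kind holds in general when the bases are learned from the same data. For every $A\ge1$ and all large $N$, there are $M$ basis-learning rules and a set of signals on which GSW attains $R^*\le4\sigma^2$, while every estimator has worst-case MSE at least $\sigma^2N^c(\log M)^A$, with $c=c(A)>0$.

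Finally, the minimax excess MSE for $M$ arbitrary denoisers equals $N\sigma^2[1-2Q(\log M/(2\sqrt N))]+O(\sigma^2\sqrt N)$, where $Q$ is the Gaussian tail function. The explicit procedure attains this value to first order when $\log N\ll\log M\ll\sqrt N$.

## I. Introduction

A transform-domain denoiser is specified by a representation and a shrinkage rule, and the best choice of either depends on the unknown signal. The classical remedy is to choose from the data and to prove an oracle inequality, which compares the result with the best fixed choice [3]–[5]. The inequality is most useful when its remainder is small relative to the oracle's own MSE, which for structured signals is far below $N\sigma^2$. We call this a *fast rate*.

Self-Wiener filtering [2] imitates the oracle Wiener filter by a thresholding rule. Weiss's GSW estimator [1] makes the threshold tunable. That paper mentions Stein's unbiased risk estimate (SURE) as a way to set it, and proposes the rule for Fourier, wavelet and potentially learned representations.

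However, GSW jumps at its threshold, so Stein's formula does not apply. A learned basis can make the dependence on the data still less regular. Existing theory covers other situations:

- Affine candidates can be combined at an excess MSE of order $\sigma^2\log M$ [6]–[8], and SURE tuning has guarantees for Lipschitz candidates [9].
- Arbitrary candidates are allowed in [10], with a remainder that depends on their proximity to prescribed linear models.
- Splitting the observation by added noise [11], [12] evaluates any candidate, but at an inflated noise level.
- Closest to our question, Ordentlich [13] used randomization to match the better of two arbitrary denoisers on the binary symmetric channel, with vanishing excess loss per symbol.

In this work we study candidates with no regularity, compared at the true noise level. Our contributions are the following.

- *Fast rates in fixed bases.* We give a procedure that only evaluates the candidates. For real-gain filters in fixed bases, its excess MSE is at most the square root of the oracle Wiener MSE, up to logarithmic terms and in units of $\sigma^2$.
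- *Failure of fast rates in learned bases.* We construct GSW denoisers whose oracle MSE is bounded on a set of signals where every estimator has polynomially large worst-case MSE. No constant factor and no fixed power of $\log(MN)$ closes the gap.
- *The exact worst-case price.* We determine the minimax excess MSE for all $M,N\ge2$, up to $O(\sigma^2\sqrt N)$.

Section II states the problem, Section III presents the procedure, and Section IV gives the limits. Section V concludes. Complete proofs are in the appendices.

## II. Problem Formulation

We observe
$$y=x+\sigma\xi\in\mathbb C^N,\qquad \xi\sim\mathcal{CN}(0,I_N),$$
where $x$ is deterministic and $\sigma$ is known. For an estimator $\widehat x$, let $\mathsf{MSE}(x,\widehat x)=\mathbb E\|\widehat x-x\|^2$. Estimators may be randomized. Averaging over the randomization never increases the MSE.

A *bank* is a list of Borel maps $\delta_1,\dots,\delta_M:\mathbb C^N\to\mathbb C^N$. Its oracle MSE is
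$$R^*(x)\triangleq\min_j\mathsf{MSE}(x,\delta_j).$$

The GSW rule with threshold $\lambda\ge2$ multiplies a coefficient $z$ by
$$g_\lambda(|z|/\sigma),\qquad g_\lambda(r)=\tfrac12\left(1+\sqrt{1-4r^{-2}}\right)\mathbf 1\{r>\lambda\}.$$
It moves a retained coefficient by at most $\sigma$. We write $\mathrm{GSW}_\lambda$ for its componentwise application, and distinguish two kinds of candidates.

- A *fixed-basis filter* is $\delta(y)=UG(y)U^{\rm H}y$, where $U$ is a fixed unitary matrix and $G(y)$ is real and diagonal. The gains may depend on all of $y$ in any measurable way.
- A *learned-basis GSW denoiser* is $\delta(y)=U(y)\,\mathrm{GSW}_\lambda(U(y)^{\rm H}y)$, where $U(y)$ is unitary and measurable in $y$.

The oracle Wiener MSE in the basis $U$ is [2]
$$\mathsf W_U(x)\triangleq\sum_{n=1}^N\frac{\sigma^2|(U^{\rm H}x)_n|^2}{\sigma^2+|(U^{\rm H}x)_n|^2}.$$

Throughout, $M,N\ge2$, logarithms are natural, and $C$ denotes absolute constants.

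## III. Self-Tuned Denoising

### A. Definition and Intuition

Set $h=N^{-2}$ and $\beta=h/(1+h)$. Let $\bar\delta_j(y)$ be the projection of $\delta_j(y)$ onto the ball of radius $2\sigma\sqrt N$ about $y$. The procedure may use a *pilot*, which is any Borel denoiser $v$.

Draw $T$ uniformly from $\{0,\dots,N^2-1\}$ and $\omega_k,\omega_k'\sim\mathcal{CN}(0,\sigma^2I_N)$, all independently.

*Forward pass.* Start from $y_0=y$. For $k=0,\dots,T$, form
$$y_k'=y_k+\sqrt h\,\omega_k,\qquad \tilde y_k=y_k-\omega_k/\sqrt h .$$
Without a pilot, set $y_{k+1}=y_k'$. With a pilot, set
$$v_k=v\big(y_k'+\sqrt{1-h}\,\omega_k'\big),\qquad y_{k+1}=v_k+\frac{y_k'-v_k}{\sqrt{1+h}}. \tag{1}$$

*Backward pass.* Start from $w_j^{(T+1)}=1/M$. For $k=T,\dots,1$, set
$$w_j^{(k)}=(1-h)\frac{w_j^{(k+1)}e^{-\beta\|\tilde y_k-\bar\delta_j(y_k')\|^2}}{\sum_iw_i^{(k+1)}e^{-\beta\|\tilde y_k-\bar\delta_i(y_k')\|^2}}+\frac hM. \tag{2}$$

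*Output.* Return $\widehat x_{\rm tune}=\sum_jw_j^{(1)}\bar\delta_j(y_0')$.

Each candidate is evaluated at most $N^2$ times. The pair $(y_k',\tilde y_k)$ is the split of [11], [12], and (2) is a fixed-share update [14].

One such split barely disturbs the candidates, but it also says very little about which is best. The forward pass supplies many splits, and the backward pass accumulates their evidence. The excess MSE is governed by how much one forward step changes the law of the data. If the pilot were exact, (1) would preserve that law.

### B. MSE Analysis

**Theorem 1 (Arbitrary candidates).** For every bank and every $x$,
$$\mathsf{MSE}(x,\widehat x_{\rm tune})\le R^*(x)+\sigma\,(D+C\sigma)\log(MN^2). \tag{3}$$
Here $D=\sigma\sqrt{N/(2\pi)}$ without a pilot. With a pilot, $D^2=\mathbb E\|v(x+\sqrt2\,\sigma\xi)-x\|^2$.

*Proof sketch.* The log-weight of the best candidate is a bounded potential, and any excess MSE forces it to increase. See Appendix A. ∎

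The candidates enter (3) at the true noise level. Only the pilot sees inflated noise, and its MSE appears under a square root.

**Corollary 1 (Fixed bases).** Suppose that each $\delta_j$ is a fixed-basis filter in its own basis $U_j$. With a best-basis thresholding pilot, for every $x$,
$$\mathsf{MSE}(x,\widehat x_{\rm tune})\le R^*(x)+C\sigma\log^{3/2}(MN)\sqrt{\sigma^2+\min_j\mathsf W_{U_j}(x)}. \tag{4}$$
Moreover, $\min_j\mathsf W_{U_j}(x)\le C R^*(x)$.

**Corollary 2 (The GSW threshold).** Fix a basis and let $R_{\rm GSW}(x)$ be the infimum of the GSW MSE over all $\lambda\ge2$. Applied to a grid of $N^3+1$ thresholds, the procedure satisfies, for every $x$,
$$\mathsf{MSE}(x,\widehat x_{\rm tune})\le R_{\rm GSW}(x)+C\sigma\log^{3/2}(N)\sqrt{\sigma^2+R_{\rm GSW}(x)}.$$

Both corollaries are proved in Appendix B. In particular, the best threshold is matched to a factor $1+o(1)$ whenever $R_{\rm GSW}\gg\sigma^2\log^3N$.

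**Remark 1 (Role of complex noise).** The bound $\min_j\mathsf W_{U_j}\le CR^*$ holds because a real gain cannot repair the phase of a coefficient. For real data, arbitrary real gains impose no restriction, and this step has no analogue.

## IV. Limits of Self-Tuning

### A. Learned Bases

**Theorem 2 (Failure of fast rates).** For every $A\ge1$ there is $c>0$ such that the following holds for all sufficiently large $N$ and every $\lambda\in[2,\sqrt N/2]$. There exist $M\ge N$, a set $\mathcal X\subseteq\{\pm\sigma\}^N$, and a bank of $M$ learned-basis GSW denoisers with threshold $\lambda$, such that
$$\max_{x\in\mathcal X}R^*(x)\le4\sigma^2,$$
whereas
$$\inf_{\widehat x}\,\max_{x\in\mathcal X}\mathsf{MSE}(x,\widehat x)\ge\sigma^2N^c(\log M)^A .$$

*Proof sketch.* We construct a prior whose posterior has small entropy but large variance. Take many independent copies of a given prior and reveal a random hash of them, long enough that ambiguity is rare. When ambiguity remains, it affects all the copies, yet little entropy is left. Replicating this block makes the rare event typical again. One round multiplies the MSE by an arbitrarily large constant and the entropy scale by only $60$. Appendix C iterates this step. ∎

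Thus $\mathcal X$ is a union of $M$ classes, each of bounded minimax MSE, whose union has polynomially large minimax MSE. In particular, for any constants $C'$ and $A$, the inequality
$$\mathsf{MSE}(x,\widehat x)\le C'\big(R^*(x)+\sigma^2\big)\log^A(MN)$$
is unattainable for general banks. The obstruction is statistical: the estimator may know $\mathcal X$ and the bank, and may use unlimited computation.

An obstruction remains with only two candidates.

**Corollary 3 (Two candidates).** For every $\alpha\in[0,1)$ there is $c'>0$ such that, for all large $N$, some pair of denoisers admits no estimator satisfying
$$\mathsf{MSE}(x,\widehat x)\le R^*(x)+\sigma^2N^{c'}\big(1+R^*(x)/\sigma^2\big)^\alpha\quad\text{for all }x.$$

### B. The Worst-Case Price

Define
$$\Delta(N,M)\triangleq\sup_{\delta_1,\dots,\delta_M}\ \inf_{\widehat x}\ \sup_{x:\,R^*(x)<\infty}\big[\mathsf{MSE}(x,\widehat x)-R^*(x)\big].$$

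**Theorem 3 (Exact price).** For all $M,N\ge2$,
$$\left|\Delta(N,M)-N\sigma^2\left[1-2Q\left(\frac{\log M}{2\sqrt N}\right)\right]\right|\le C\sigma^2\sqrt N .$$

*Proof sketch.* By duality, $\Delta$ is the largest reduction in minimum MSE that $M$-valued side information can produce. This reduction is the covariance of a log-loss with the noise energy. We bound it by radial integration by parts and attain the bound with random constellations. See Appendix D. ∎

If $M\to\infty$ and $\log M=o(\sqrt N)$, then
$$\Delta(N,M)\sim\sigma^2\sqrt{N/(2\pi)}\,\log M .$$
Theorem 1 attains this, including the constant, when also $\log M\gg\log N$. If $\log M\gg\sqrt N$, then $\Delta\sim N\sigma^2$, which is the guarantee obtained by returning $y$ itself.

## V. Conclusion

In fixed bases, real-gain shrinkage rules can be tuned from one observation at a fast rate, however irregular they are. Learning the basis from the same observation can destroy this property by a polynomial factor. The worst-case price over all banks is an explicit function of $\log M/\sqrt N$, up to $O(\sigma^2\sqrt N)$.

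The learning rules in Theorem 2 come from a random construction and are not claimed to resemble practical ones. They show that a guarantee for learned representations must use some property of the learning rule. Our exponent $c$ is small, and its best value remains open. We also leave open whether two candidates can always be matched within a constant factor plus a polylogarithmic term.

## Appendix A: Proof of Theorem 1

In all appendices $\sigma=1$ and $\langle a,b\rangle=\Re(a^{\rm H}b)$. The variable $V=\|\xi\|^2$ has density $f(t)=t^{N-1}e^{-t}/\Gamma(N)$, mean $N$ and variance $N$.

Fix $x$ and an index $j$. Define $w^{(0)}$ by applying (2) once more. Let $\tau$ be the total variation distance between the laws of $y_0$ and $y_1$.

*Step 1: the potential.* Let $G_t(z)$ be the mean of $-\log w_j$ after $t$ updates along a chain started at $z$. Then $G_0=\log M$ and $0\le G_t\le\log(MN^2)$. The forward step does not depend on $k$, so
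$$\mathbb E\log\frac{w_j^{(0)}}{w_j^{(1)}}=h\sum_{t=0}^{N^2-1}\big[\mathbb EG_t(y_1)-\mathbb EG_{t+1}(y_0)\big]\le\tau\log(MN^2)+h\log M. \tag{5}$$
For the inequality, replace $y_1$ by $y_0$ and telescope.

*Step 2: one update.* The vector $\zeta=\tilde y_0-x$ has law $\mathcal{CN}(0,\beta^{-1}I_N)$ and is independent of $y_0'$. It is therefore independent of $(y_0',w^{(1)})$. Condition on this pair and put
$$w=w^{(1)},\quad r_i=\bar\delta_i(y_0')-x,\quad r=\sum_iw_ir_i,\quad \Lambda_i=e^{2\beta\langle\zeta,r_i\rangle-\beta\|r_i\|^2}.$$
By (2), $w_j^{(0)}\ge(1-h)w_j\Lambda_j/\sum_iw_i\Lambda_i$. Also $\mathbb E_\zeta\log\Lambda_j=-\beta\|r_j\|^2$. Since $\langle\zeta,r\rangle$ is centered, Jensen's inequality gives
$$
\begin{aligned}
\mathbb E_\zeta\log\sum_iw_i\Lambda_i
&\le\log\sum_iw_i\,\mathbb E_\zeta\big[\Lambda_ie^{-2\beta\langle\zeta,r\rangle}\big]\\
&=-\beta\|r\|^2+\log\sum_iw_ie^{-2\beta\langle r_i-r,r\rangle}\\
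&\le-\beta\|r\|^2+8\beta^2N\|r\|^2 .
\end{aligned}
$$
The last line is Hoeffding's lemma, because the $r_i$ have diameter at most $4\sqrt N$.

Clipping gives $\mathbb E\|r\|^2\le CN$, so $8\beta N\,\mathbb E\|r\|^2\le C$. Combining these bounds with (5) and dividing by $\beta$,
$$\mathbb E\|r\|^2\le\mathbb E\|r_j\|^2+\frac\tau\beta\log(MN^2)+2\log M+C. \tag{6}$$
The left side is the MSE of $\widehat x_{\rm tune}$.

*Step 3: removing the added noise and the clipping.* The $\chi^2$ divergence of the law of $y_0'$ from that of $y$ is $(1-h^2)^{-N}-1\le CNh^2$. The loss of $\bar\delta_j(y)$ is at most $(2\sqrt N+\sqrt V)^2$. By Cauchy–Schwarz,
$$\mathbb E\|r_j\|^2\le\mathsf{MSE}(x,\bar\delta_j)+ChN^{3/2}.$$
When $V\le4N$, the clipping ball contains $x$, so clipping cannot increase the loss. The other outcomes contribute at most $4\mathbb E[V;V>4N]\le C$. Hence $\mathbb E\|r_j\|^2\le\mathsf{MSE}(x,\delta_j)+C$.

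*Step 4: the distance $\tau$.* Without a pilot, for every Borel set $B$ and $s\ge1$,
$$\left|\frac{d}{ds}\Pr(\sqrt s\,\xi\in B)\right|\le\mathbb E(V-N)_+=\frac{N^Ne^{-N}}{\Gamma(N)}\le\sqrt{\frac N{2\pi}},$$
by Stirling's bound. Thus $\tau/\beta\le(1+h)\sqrt{N/(2\pi)}\le D+1$.

With a pilot, let $y^\circ=x+(y_0'-x)/\sqrt{1+h}$, which has the law of $y_0$. The pilot's input has law $\mathcal{CN}(x,2I_N)$. Given that input, $y_1$ and $y^\circ$ are Gaussian with common covariance $\frac{1-h}2I_N$, and their means differ by at most $\frac h2\|v_0-x\|$.

The total variation distance between $\mathcal{CN}(m,sI)$ and $\mathcal{CN}(m',sI)$ is at most $\|m-m'\|/\sqrt{\pi s}$. Since $h\le1/4$,
$$\tau\le\frac{hD}{\sqrt{2\pi(1-h)}}\le\beta D.$$
Substituting in (6) and minimizing over $j$ proves (3). ∎

## Appendix B: Proofs of Corollaries 1 and 2

*The pilot.* We use the estimator of [15], with the standard model-selection argument [16]. Let $v(z)$ minimize $\|z-t\|^2+\Lambda k$ over vectors $t$ spanned by $k$ columns of a single $U_j$, where $\Lambda=16\log(4MN)$.

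Write $z=x+\zeta$ with $\zeta\sim\mathcal{CN}(0,2I_N)$. Fix a competitor $t$ that uses $k_t$ columns, and suppose $v$ uses $k$. Let $\Pi$ project onto the span of $t$ and those $k$ columns. Minimality gives
$$\|v-x\|^2\le\|t-x\|^2+\Lambda(k_t-k)+2\langle\zeta,v-t\rangle,$$
and
$$2\langle\zeta,v-t\rangle\le4\|\Pi\zeta\|^2+\tfrac12\|v-x\|^2+\tfrac12\|t-x\|^2 .$$
For a fixed set of $k$ columns, $\mathbb Ee^{\|\Pi\zeta\|^2/4}\le2^{k+1}$. There are at most $(MN)^k$ such sets, so
$$\mathbb E\max\big(4\|\Pi\zeta\|^2-\Lambda k\big)\le16\log\sum_{k\ge0}(MN)^k2^{k+1}e^{-\Lambda k/16}=16\log4 .$$
It follows that $D^2\le3\|t-x\|^2+2\Lambda k_t+C$.

Let $t$ retain the coefficients of $x$ in $U_j$ whose modulus exceeds $1$. Since $\min(s,1)\le2s/(1+s)$, we obtain $D^2\le4\Lambda\,\mathsf W_{U_j}(x)+C$ for every $j$. Theorem 1 now gives (4).

*The Wiener lower bound.* Consider one coefficient $z=a+\xi$, rotated so that $a\ge0$. For every real $g$,
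$$|gz-a|\ge a\,|\Im\xi|/|z|.$$
On $\{|\xi|\le1\}$ we have $|z|^2\le2(1+a^2)$. Any data-dependent real gain therefore has MSE at least
$$\tfrac12\,\mathbb E\big[(\Im\xi)^2;|\xi|\le1\big]\,\frac{a^2}{1+a^2}.$$
Summing over coefficients completes the proof of Corollary 1.

*The threshold grid.* Use the thresholds $2+iN^{-2}$ for $0\le i\le N^3$. Given $\lambda\ge2$, let $\lambda_0$ be the largest grid point not exceeding it. Replacing $\lambda$ by $\lambda_0$ increases the MSE of one coefficient by at most
$$\mathbb E\big[(|\xi|+1)^2-a^2;\ \lambda_0<|z|\le\lambda\big].$$

If $\lambda\le N+2$, the annulus has area at most $C/N$, and $(|\xi|+1)^2$ times the noise density is bounded. If $\lambda>N+2$, a positive integrand forces $|\xi|>N/2$. In both cases the expectation is at most $C/N$. The grid's oracle MSE is thus at most $R_{\rm GSW}+C$, and Corollary 1 applies. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 3

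A *source* is a finitely valued pair $(X,S)$ with $X\in\{\pm1\}^d$. We observe $S$ and $Y=X+\xi$, where the noise is independent of $(X,S)$. Let $\nu$ be the posterior of $X$ given $(Y,S)$, and put $Z=-\log\nu(X)$. The source has *type* $(d,u,\mu)$ if
$$\mathbb Ee^{Z/u}\le2\qquad\text{and}\qquad\mathrm{mmse}(X\mid Y,S)\ge\mu,$$
where $\mathrm{mmse}$ denotes the MSE of the posterior mean.

Both $Z$ and $\mathrm{mmse}$ add over independent copies. We may increase $d$ without changing either, by appending coordinates that $S$ reveals.

The following lemma is the main step. It uses random binning [17], and its replication of a rare event resembles the tribes construction [18].

**Lemma 1 (Amplification).** Let $k\ge1$ be an integer and suppose that
$$e^u\ge2^{k+5}(d+1+2uk). \tag{7}$$
If a source of type $(d,u,\mu)$ exists, then so does one of type
$$\big((k+1)2^kd,\ \ 60u,\ \ (k+1)\mu/8\big).$$

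*Proof.* Take $k+1$ independent copies, indexed $0,\dots,k$. Put $\bar Z=Z_1+\dots+Z_k$ and $Z_\Sigma=Z_0+\bar Z$.

*Step 1: choosing a level.* The function $e^{t/(2u)}\Pr(\bar Z\ge t)$ is upper semicontinuous. It equals $1$ at $t=0$, is smaller for $t<0$, and is at most $2^ke^{-t/(2u)}$ by Markov's inequality. Let $t^*\ge0$ maximize it, and set $p=\Pr(\bar Z\ge t^*)$. Then
$$t^*\le2uk\log2,\qquad p\ge2^{-k},$$
and $\Pr(\bar Z\ge t^*+t)\le pe^{-t/(2u)}$ for all real $t$. Conditioning on $Z_0$ gives
$$\Pr(Z_\Sigma\ge t^*+t)\le2p\,e^{-t/(2u)}\qquad(t\in\mathbb R). \tag{8}$$

Let $B=\lceil e^{t^*-u}\rceil$. Let $H$ be an independent, uniformly random function from $\{\pm1\}^{(k+1)d}$ to $\{1,\dots,B\}$. Add $H$ and $H(X_0,\dots,X_k)$ to the side information, and call the resulting source a *block*.

*Step 2: little entropy remains.* The block's posterior is the product posterior restricted to one bin of $H$. Every other point falls in that bin with probability $1/B$. Its variable $Z'$ therefore satisfies $\mathbb E_He^{Z'}\le1+e^{Z_\Sigma}/B$.

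Put $\theta=1/(4u)\le1/4$. The derivative of $(1+e^t)^\theta$ is at most $\theta\min(e^t,e^{\theta t})$. By Jensen's inequality and (8),
$$
\begin{aligned}
\mathbb Ee^{\theta Z'}-1&\le\mathbb E\big(1+e^{Z_\Sigma-t^*+u}\big)^\theta-1\\
&\le2\sqrt e\,p\int_{\mathbb R}\theta\min(e^t,e^{\theta t})\,e^{-2\theta t}\,dt\\
&=2\sqrt e\,p\left(1+\frac\theta{1-2\theta}\right)\le5p.
\end{aligned}\tag{9}
$$

*Step 3: every copy retains error.* Consider copy $0$. Let $\bar\nu$ be the posterior of $\bar X=(X_1,\dots,X_k)$ given their own observations $(\bar Y,\bar S)$. Let $\alpha$ be the total $\bar\nu$-mass of the points whose mass is at most $e^{-t^*}$. Then $\mathbb E\alpha=p$.

Given $(\bar Y,\bar S,H)$, the hash value is produced from $X_0$ by the channel
$$\kappa(b\mid x_0)=\sum_{\bar x}\bar\nu(\bar x)\,\mathbf 1\{H(x_0,\bar x)=b\}.$$
We claim that, if $\alpha\ge p/2$, then with probability at least $1/2$ over $H$,
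$$\kappa(b\mid x_0)\ge\frac\alpha{2B}\quad\text{for all }b,x_0. \tag{10}$$

This is trivial for $B=1$. Otherwise $B\le2e^{t^*-u}\le e^{t^*}$. The points of mass at most $e^{-t^*}$ contribute a sum of independent variables in $[0,e^{-t^*}]$ with mean $\alpha/B$. By Chernoff's bound, (10) fails for a given pair with probability at most
$$\exp\big(-\alpha e^{t^*}/(8B)\big)\le\exp\big(-2^{-k-5}e^u\big).$$
There are $2^dB\le2^{d+2uk}$ pairs, so (7) proves the claim.

The triple $(\bar Y,\bar S,H)$ is independent of $(X_0,Y_0,S_0)$. Given a triple satisfying (10), any estimator of $X_0$ has MSE at least
$$\sum_{b=1}^B\frac\alpha{2B}\,\mathbb E\|X_0-\widehat x(Y_0,S_0,b)\|^2\ge\frac{\alpha\mu}2 .$$
Since $\mathbb E[\alpha;\alpha\ge p/2]\ge p/2$, its unconditional MSE is at least $p\mu/8$. By symmetry, the block has $\mathrm{mmse}$ at least $(k+1)p\mu/8$.

*Step 4: replication.* Take $n=\lceil1/p\rceil\le2^k$ independent blocks, so that $1\le np\le2$. The $\mathrm{mmse}$ is at least $(k+1)\mu/8$. By (9), the new variable $Z''$ satisfies $\mathbb Ee^{Z''/(4u)}\le e^{10}$. Jensen's inequality gives $\mathbb Ee^{Z''/(60u)}\le e^{2/3}<2$. ∎

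*Iteration.* Fix $k$ with $k+1\ge32\cdot60^A$, and let $K=(k+1)2^k$. A uniform sign with no side information has $\mathbb Ee^Z=2$. It therefore has type $(1,u_0,\mu_0)$ for every $u_0\ge1$, with an absolute $\mu_0>0$.

Choose $u_0=u_0(k)$ so large that (7) holds for $d=K^l$ and $u=60^lu_0$, for all $l\ge0$. This is possible because the left side grows doubly exponentially in $l$. Apply Lemma 1 a total of $l=\lfloor\log_KN\rfloor$ times and pad the dimension. We obtain a source of type $(N,u,\mu)$ with
$$u=60^lu_0,\qquad\mu\ge\mu_0\,4^l\,60^{Al}. \tag{11}$$

*The signal set.* Let $M=\lceil N^{10u+10}\rceil$, and let $H$ be a fresh random function from $\{\pm1\}^N$ to $\{1,\dots,M\}$. For each value $s$ of $(S,H)$, let $d_{s,j}(y)$ maximize the posterior $\nu$ over $H^{-1}(j)$. If that bin is empty, use any point of the cube.

At most $e^Z$ points have posterior mass at least $\nu(X)$. Hence
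$$\Pr\big(d_{(S,H),H(X)}(Y)\ne X\big)\le\Pr(Z>10u\log N)+N^{10u}/M\le3N^{-10}.$$
Let $\mathcal X_s$ consist of those $x$ for which $\Pr(d_{s,H(x)}(x+\xi)\ne x)\le N^{-4}$. By Markov's inequality, $X\notin\mathcal X_{(S,H)}$ with probability at most $3N^{-6}$.

Let $\rho_s$ be the minimax MSE on $\mathcal X_s$, taken as zero if the set is empty. Projecting an estimator onto $[-1,1]^N$ does not increase its loss and bounds that loss by $4N$. Since $H$ is independent of the source,
$$\mu\le\mathrm{mmse}(X\mid Y,S,H)\le\max_s\rho_s+12N^{-5}.$$
For large $N$, fix $s$ with $\rho_s\ge\mu/2$ and set $\mathcal X=\mathcal X_s$.

We have $\log M\le21u\log N$ and $4^l\ge N^{\log_K4}/4$. By (11), $\rho_s\ge N^c(\log M)^A$ for large $N$, with $c=\log_K2$.

*The learned bases.* Take $d_{s,j}(y)/\sqrt N$ as the first column of $U_j(y)$. Choose the other columns so that the remaining $N-1$ coefficients of $y$ have equal modulus. To do this measurably, complete the basis by Gram–Schmidt starting with the residual of $y$, and rotate the last $N-1$ columns by a unitary Fourier matrix.

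Fix $x\in\mathcal X$ and $j=H(x)$, and let $\gamma=x^{\rm H}\xi/\sqrt N\sim\mathcal{CN}(0,1)$. For large $N$, outside an event of probability $2N^{-4}$,
$$d_{s,j}(y)=x,\qquad V\le4(N-1),\qquad|\gamma|<\sqrt N/2 .$$
GSW then retains the first coefficient, $\sqrt N+\gamma$, and removes all the others. Its error has norm at most $|\gamma|+1$.

On the exceptional event the error has norm at most $2\sqrt N+\sqrt V$. This contributes $O(1/N)$ to the MSE by Cauchy–Schwarz. Therefore $R^*(x)\le2+\sqrt\pi+O(1/N)\le4$, which proves Theorem 2. ∎

*Proof of Corollary 3.* Suppose that every pair can be combined with MSE $R\le R^*+b(1+R^*)^\alpha$ at all $x$, where $b\ge1$. By concavity,
$$(1+R)^{1-\alpha}\le(1+R^*)^{1-\alpha}+b.$$
Take the bank of Theorem 2 with $A=1/(1-\alpha)$, and combine its members along a balanced binary tree. The resulting estimator has MSE at most $(5+b\lceil\log_2M\rceil)^A$ on $\mathcal X$. Theorem 2 forces $b\ge N^{c/A}/C$, so $c'=c/(2A)$ works. ∎

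## Appendix D: Proof of Theorem 3

Put $L=\log M$.

*Step 1: duality.* For a finitely valued pair $(X,J)$ with $J\in\{1,\dots,M\}$, and $Y=X+\xi$, let
$$\Gamma=\mathrm{mmse}(X\mid Y)-\mathrm{mmse}(X\mid Y,J).$$
Let $\Gamma^*$ be the supremum over such pairs. We claim that $\Delta=\Gamma^*$.

The bank $\delta_j(y)=\mathbb E[X\mid Y=y,J=j]$ shows that $\Delta\ge\Gamma^*$.

Conversely, fix a bank, $\varepsilon>0$, and a finite set $F$ on which $R^*$ is finite. For any prior on $F$, take $J$ to be the best index at $X$. The Bayes risk is then at most $\mathbb ER^*(X)+\Gamma^*$. The vectors that dominate a risk vector on $F$ form a convex set. By the separating hyperplane theorem, some estimator satisfies
$$\mathsf{MSE}(x,\widehat x)\le R^*(x)+\Gamma^*+\varepsilon\qquad(x\in F). \tag{12}$$

Fix $x_0$ with $R^*(x_0)<\infty$. Each constraint (12) defines a convex subset of $L^2(\mathcal{CN}(x_0,I_N))$, which is closed by Fatou's lemma and hence weakly closed. The subset for $x_0$ is bounded, hence weakly compact. All the constraints can therefore be met at once, proving the claim.

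In particular $0\le\Delta\le N$, so we may assume that $N$ is large.

*Step 2: an identity.* Let $\varphi$ be the noise density, and define
$$m_j(y)=\sum_x\Pr(X=x,J=j)\varphi(y-x),\quad m=\sum_jm_j,\quad \ell_j=\log(m/m_j),$$
omitting labels of probability zero. Write $\ell=\ell_J(Y)\ge0$.

Let $\mathcal L$ be one quarter of the Laplacian on $\mathbb R^{2N}$. Direct differentiation gives $\mathcal L\log m=\upsilon-N$, where $\upsilon(y)$ is the total posterior variance of $X$. The same holds for each $m_j$, conditionally on $J=j$. Since $\mathcal L\varphi(\xi)=(V-N)\varphi(\xi)$, integration by parts gives
$$\Gamma=\mathbb E[\mathcal L\ell_J(Y)]=\mathbb E[\ell\,(V-N)]. \tag{13}$$
This is a form of the I-MMSE relation [19].

We need two further facts. First, $\mathbb Ee^\ell\le M$, so $\mathbb E(\ell-L)_+^2\le2$. Second,
$$\mathcal L\ell_J(Y)\le\upsilon(Y)\le\mathbb E[V\mid Y]. \tag{14}$$

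*Step 3: upper bound.* By monotonicity in $M$, we may assume $L\ge2$ at the cost of changing $C$.

Put $g(t)=\mathbb E[\ell\mid V=t]$. The Laplacian commutes with spherical averaging, so
$$\psi(t)\triangleq\mathbb E[\mathcal L\ell_J(Y)\mid V=t]=tg''(t)+Ng'(t),\qquad\Gamma=\int\psi f .$$
Set $b=L/(1-e^{-L/(N-1)})$ and $a=b-L$. Then $f(a)=f(b)\triangleq f_0$, with $a\le N-1$ and $b\ge N-1+L/2\ge N$. Let $q=\min(f,f_0)$.

Integration by parts gives $\int\psi q=\int g'\kappa$, where $\kappa=(N-1)q-tq'$. This function equals $(N-1)f_0$ on $(a,b)$ and $tf(t)$ elsewhere. It is nondecreasing up to and including $b$, and has derivative $(N-t)f(t)$ afterwards. Since $g\ge0$,
$$\int\psi q=-\int g\,d\kappa\le\mathbb E[\ell\,(V-N);V>b]\le Lbf_0+\sqrt{2N}.$$
The last step uses $\int_b^\infty(t-N)f=bf_0$ and Cauchy–Schwarz for $(\ell-L)_+$.

For the remainder, $0\le f-q\le f$ and (14) give
$$\int\psi\,(f-q)\le N\big[\Pr(a\le V\le b)-Lf_0\big]+\mathbb E(V-N)_+ .$$
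Finally, $b-N\le L$ and $f_0L^2/4\le\mathbb E|V-N|\le\sqrt N$. Adding the two bounds,
$$\Gamma\le N\Pr(a\le V\le a+L)+6\sqrt N.$$
By the Berry–Esseen theorem, the probability is at most $1-2Q(L/(2\sqrt N))+C/\sqrt N$.

*Step 4: lower bound.* We use random constellations, as in the dispersion analysis of the Gaussian channel without a power constraint [20].

Draw $n$ independent uniform points $c_i$ in a ball, and let $X$ be uniform on them. Apply (13) with $J$ equal to the index of the point. The mean of $\mathrm{mmse}(X\mid Y)$ over constellations is
$$\mathbb E\big[(V-N)\log(1+e^V\Sigma)\big],\qquad \Sigma=\sum_{i\ge2}e^{-\|c_1+\xi-c_i\|^2}.$$

Let the ball grow, with $n\pi^N/\text{volume}\to e^{-s}$. Given $\xi$, the points $c_i-c_1-\xi$ converge locally to a Poisson process of intensity $\pi^{-N}e^{-s}$. Distant points contribute uniformly little to $\mathbb E\Sigma$. Thus $\Sigma$ converges in law to the corresponding Poisson sum $\Sigma_s$, independent of $V$, with $\mathbb E\Sigma_s=e^{-s}$.

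The bound $\log(1+e^V\Sigma)\le V+\log(1+\Sigma)$ gives uniform integrability. The mean MMSE therefore converges to
$$E(s)=\mathbb E\big[(V-N)\log(1+e^V\Sigma_s)\big]=N\,\mathbb E\frac{\Sigma_s}{\Sigma_s+e^{-V^+}},$$
where $V^+\sim\mathrm{Gamma}(N+1,1)$ is independent of $\Sigma_s$. The second equality is integration by parts.

Splitting a constellation of $Mn$ points into $M$ equal groups, with $J$ the group label, now gives
$$\Delta\ge E(N-L/2)-E(N+L/2). \tag{15}$$

The densities of $V$ and $V^+$ are at most $C/\sqrt N$. Hence, uniformly in $s$,
$$\mathbb E\big(1+e^{s-V^+}\big)^{-1}=\Pr(V^+>s)+O(N^{-1/2}).$$
Jensen's inequality in $\Sigma_s$ yields $E(s)\le N\Pr(V^+>s)+C\sqrt N$.

For $s\le N$, retain only the Poisson points of squared norm exceeding $N$. Their contribution to $e^s\Sigma_s$ has mean $\Pr(V>N)\ge1/3$ and variance $\int_N^\infty e^{s-t}f(t)\,dt\le C/\sqrt N$. By Chebyshev's inequality, $\Sigma_s\ge e^{-s}/6$ with probability $1-O(N^{-1/2})$. Therefore $E(s)\ge N\Pr(V^+>s)-C\sqrt N$.

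Substituting both bounds in (15),
$$\Delta\ge N\Pr\big(|V^+-N|\le L/2\big)-C\sqrt N .$$
The Berry–Esseen theorem completes the proof. ∎
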